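\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*), leftmargin=*}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\d}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
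\newcommand{\Div}[3]{\operatorname{D}_{#1}(#2\,\|\,#3)}
\newcommand{\Hel}[2]{\operatorname{Hel}^2(#1\,\|\,#2)}

\title{Extreme points of sets of probability measures and $\phi$-divergences with fixed reference measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\cM=\cP\cap H$ be the intersection of the set of probability measures on a measurable space with an affine set. Bauch, Nendel, and Sgarabottolo characterized the extreme points of $\cM$ as strict local maximizers of $\phi$-divergences along segments, with a reference measure adapted to each segment. We remove the dependence on the segment. Suppose that $\cM$ is closed and separable in total variation, or is defined by integral constraints on a countably generated space. We prove that $p\in\cM$ is extreme if and only if, for one reference measure $q$, Neyman's $\chi^2$-divergence decreases with infinite slope from $p$ towards every other element of $\cM$ dominated by $p$. Adding the squared Hellinger distance to any $\mu\gg p$ extends this to all elements dominated by $\mu$. For arbitrary $H$, one $q$ serves each closed separable convex subset of $\cM$. We determine exactly which $\phi$-divergences can replace Neyman's, and we construct a compact $\cM$ on which no single divergence covers all directions at some extreme point. As an application, the extreme couplings on Polish spaces are exactly the unique finite-cost plans of lower semicontinuous costs with values in $[0,\infty]$.
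\end{abstract}

\section{Introduction}

The extreme points of a linearly constrained set of probability measures are well understood when there are finitely many integral constraints. They are then finitely atomic and are recognized by an affine independence condition, see \citet{karr}, \citet{winkler}, and the recent treatment by \citet{hkw}. With infinitely many constraints, the basic tool is the theorem of \citet{douglas} and \citet{lindenstrauss}, by which $p$ is extreme exactly when the constants and the constraint functions span a dense subspace of $L^1(p)$. Descriptions in terms of faces are given by \citet{weis} and \citet{hkw}. For couplings, the relation between extremality, supports, and uniqueness of optimal plans is studied by \citet{bc} and \citet{akm}. A central difficulty, discovered by \citet{losert}, is that an extreme coupling can dominate a different coupling of the same marginals.

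\citet{bns} recently gave a variational description of the extreme points of $\cM=\cP\cap H$, where $\cP$ is the set of probability measures on a measurable space and $H$ is an affine set of finite signed measures. By their main result, Theorem~2.11, a point $p\in\cM$ is extreme if and only if, for every $p'\in\cM\setminus\{p\}$, the map
\begin{equation}\label{eq:intro}
t\mapsto\Div{\phi}{(1-t)p+tp'}{q}
\end{equation}
has a strict local maximum at $t=0$ for all $q$ and $\phi$ of the following kind. The measure $q\in\cM$ dominates $p$ and $p'$, and $\d p'/\d q$ is bounded and exceeds $\d p/\d q$ on $\{\d p/\d q<\eps_0\}$ for some $\eps_0\in(0,1]$. The continuous convex function $\phi\geq0$ is positive at $0$ and vanishes on $[a,\infty)$ for some $a<\eps_0$. Thus the functional being maximized may change with the direction $p'$, and it is never strictly convex. On finite spaces much more is true. One reference measure and one classical divergence serve all directions, and the slope of \eqref{eq:intro} at $0$ is $-\infty$, see \citet[Theorem~3.1]{bns} and, for couplings, \citet{bh}. On general spaces, \citet[Theorem~2.5]{bns} obtain an infinite slope for points that dominate no other element of $\cM$, and their Example~2.8 exhibits a finite slope at an extreme point.

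In this paper, we show that fixed reference measures and infinite slopes characterize extreme points on infinite spaces as well. We call $\cM$ \emph{tame} if it is closed and separable in total variation, or if it is defined by an arbitrary family of integral constraints and the $\sigma$-algebra is countably generated. For tame $\cM$, our main result, Theorem~\ref{thm:main}, states that $p$ is extreme if and only if there is \emph{one} probability measure $q$ for which \eqref{eq:intro} has slope $-\infty$ at $0$ for \emph{all} $p'\in\cM\setminus\{p\}$ with $p'\ll p$. Here, $\phi$ is fixed in advance, for instance $\phi(s)=1/s-1$, which gives Neyman's $\chi^2$-divergence. The directions $p'\not\ll p$ are covered by adding the squared Hellinger distance to any measure dominating $p$ and $p'$. In particular, if $\cM$ is tame and dominated, a single convex functional, the sum of two classical divergences, has slope $-\infty$ at the extreme point $p$ in every feasible direction. Without any assumption on $H$ or the measurable space, the characterization holds with one $q$ for each closed separable convex subset of $\cM$.

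The result is sharp in several respects. Theorem~\ref{thm:class} identifies the functions $\phi$ that work for all tame sets. They are exactly those that grow at most linearly at infinity and have a power-like pole at $0$. Among the $\alpha$-divergences, this means $\alpha<0$. Unlike \citet{bns}, we thus need $\phi(0)=\infty$, and we also allow $q\notin\cM$. Neither change can be avoided, see Theorem~\ref{thm:two} and Example~\ref{ex:outside}. Theorem~\ref{thm:two} provides a compact set $\cM$ with an extreme point at which no single divergence covers all directions, even if both $\phi$ and $q$ are adapted to that point. It also shows that maximality along segments cannot be improved to maximality in a total variation neighborhood.

We give two further characterizations. For the Kullback--Leibler divergence and the squared Hellinger distance, and for arbitrary $H$, extremality is equivalent to the failure of analyticity of \eqref{eq:intro} at $0$ in every direction. This holds for every dominating $q$ with finite divergences, so that no admissibility condition is needed. Moreover, a coupling of probability measures on Polish spaces is extreme if and only if it is the only plan of finite cost for some lower semicontinuous cost with values in $[0,\infty]$.

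Section~\ref{sec:main} contains the main theorem and the two sharpness theorems. Section~\ref{sec:applications} treats power divergences, integral constraints and couplings, and shows that closedness and separability cannot be dropped.

\section{Setup and main results}\label{sec:main}

We fix a measurable space $(\Omega,\cF)$, its set $\cP$ of probability measures, and an affine set $H$ of finite signed measures with $\cM:=\cP\cap H\neq\emptyset$. Topological notions for measures refer to the total variation norm. We write $hp$ for the measure with density $h$ with respect to $p$, $q\approx p$ for equivalence of measures, and $\cP_q:=\{r\in\cP\mid r\ll q\}$. Given $p,p'\in\cP$, we abbreviate
\[
p_t:=(1-t)p+tp',\qquad t\in[0,1].
\]
Countable spaces carry their power set, and on them we write $p(\omega)$ for $p(\{\omega\})$. We use the following criterion throughout.

\begin{proposition}[{\citealp[Proposition~2.3]{bns}}]\label{prop:bounded}
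A point $p\in\cM$ is extreme if and only if there are no $p'\in\cM\setminus\{p\}$ and $N\in\N$ with $p'\leq Np$.
\end{proposition}

A \emph{generator} is a convex function $\phi\colon[0,\infty)\to(-\infty,\infty]$ that is finite on $(0,\infty)$ and satisfies $\phi(1)=0$. We denote by $\phi'$ its right derivative on $(0,\infty)$ and put $\phi'(\infty):=\lim_{s\to\infty}\phi'(s)$. If $r=r^a+r^s$ is the Lebesgue decomposition of $r\in\cP$ with respect to $q\in\cP$, the $\phi$-divergence is
\[
\Div{\phi}{r}{q}:=\int\phi\Big(\frac{\d r^a}{\d q}\Big)\,\d q+\phi'(\infty)\,r^s(\Omega)\in[0,\infty],
\]
with $\infty\cdot0:=0$, see \citet{csiszar} and \citet{lv}. It is convex in $r$, and the integral converges absolutely whenever the divergence is finite. Adding a multiple of $s-1$ to $\phi(s)$ does not change the divergence. We may therefore normalize $\phi'(1)=0$, which makes $\phi$ non-negative. If $\phi'(\infty)<\infty$, we may instead normalize $\phi'(\infty)=0$, which makes $\phi$ non-increasing. The generator $\frac12(\sqrt s-1)^2$ yields the squared Hellinger distance, which for $r\ll\mu$ equals
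\[
\Hel{r}{\mu}=1-\int\sqrt{\d r/\d\mu}\;\d\mu.
\]

\begin{definition}
Let $J\colon\cP\to[0,\infty]$ be convex, $p\in\cP$, and $\cC\subseteq\cP$. We say that $J$ \emph{peaks at $p$ on $\cC$} if $J(p)<\infty$ and, for every $p'\in\cC\setminus\{p\}$, one has $J(p_t)<J(p)$ for all sufficiently small $t>0$. We say that $J$ has a \emph{cusp at $p$ on $\cC$} if, in addition,
\[
\lim_{t\downarrow0}\frac{J(p_t)-J(p)}{t}=-\infty\quad\text{for all }p'\in\cC\setminus\{p\}.
\]
\end{definition}

We say that $\cM$ is \emph{defined by integral constraints} if
\[
\cM=\Big\{r\in\cP\,\Big|\,f_i\in L^1(r)\text{ and }\int f_i\,\d r=a_i\text{ for all }i\in\cI\Big\}
\]
for an arbitrary family of real measurable functions $f_i$ and real numbers $a_i$.

\begin{definition}\label{def:tame}
A convex set $\cC\subseteq\cM$ is \emph{tame} if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\cC$ is a closed and separable subset of $\cP$.
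\item $\cF$ is countably generated, and $\cC=\cM$ is defined by integral constraints.
\end{enumerate}
\end{definition}

Every closed segment in $\cM$ is tame. Sets of type (b) need be neither closed nor dominated. Our first step is to separate an extreme point from all other points of a tame set by one function. In case (a), we use a separation and summation argument in the style of \citet{yan} and \citet{kreps}. In case (b), we start from the density argument of \citet{douglas} and \citet{lindenstrauss}.

\begin{proposition}\label{prop:cost}
Let $p$ be an extreme point of $\cM$ and $\cC\subseteq\cM$ be tame. Then there is a measurable function $c\colon\Omega\to[0,\infty]$ such that
\begin{equation}\label{eq:cost}
\int c\,\d p<\infty\qquad\text{and}\qquad\int c\,\d p'=\infty\quad\text{for all }p'\in\cC\setminus\{p\}.
\end{equation}
\end{proposition}

\begin{proof}
Case (a): A mixture $\mu$ of $p$ and a dense sequence in $\cC$ dominates $p$ and all of $\cC$. We identify finite signed measures dominated by $\mu$ with elements of $L^1(\mu)$. By separability, $\cC\setminus\{p\}$ is a countable union of nonempty closed convex sets $\cK_j$, $j\geq1$, namely intersections of $\cC$ with closed balls that avoid $p$.

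For $N\in\N$, the set $\{r\in L^1(\mu)\mid0\leq r\leq Np\}$ is convex, closed, and uniformly integrable, hence weakly compact. By Proposition~\ref{prop:bounded}, it does not meet $\cK_j$. The Hahn--Banach theorem yields a bounded measurable function $u_{j,N}$ with
\[
\inf_{r\in\cK_j}\int u_{j,N}\,\d r>\sup_{0\leq r\leq Np}\int u_{j,N}\,\d r=N\int u_{j,N}^+\,\d p\geq0.
\]
We scale $u_{j,N}$ so that the infimum equals $1$. Then $\int u_{j,N}^+\,\d p\leq1/N$, and $\int u_{j,N}^+\,\d r\geq1$ for all $r\in\cK_j$. Hence $c:=\sum_{j,k\geq1}u^+_{j,2^{j+k}}$ satisfies \eqref{eq:cost}.

Case (b): Let $W$ be the linear span of $1$ and the functions $f_i$. Then $W$ is dense in $L^1(p)$. Otherwise, some nonzero $h\in L^\infty(p)$ would annihilate $W$, and $(1\pm\eps h)p$ would belong to $\cM$ for small $\eps>0$. Let $(A_n)_{n\geq1}$ list a countable algebra generating $\cF$, with each set repeated infinitely often. Choose $u_n\in W$ with $\int|\one_{A_n}-u_n|\,\d p\leq2^{-n}$, and set
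\[
c:=\sum_{n\geq1}|\one_{A_n}-u_n|.
\]
Then $\int c\,\d p\leq1$. For $p'\in\cM$, we have $\int u_n\,\d p'=\int u_n\,\d p$, so that
\[
|p'(A_n)-p(A_n)|\leq\int|\one_{A_n}-u_n|\,\d p'+2^{-n}.
\]
If $p'\neq p$, the left-hand side takes the same positive value for infinitely many $n$. Summing over $n$ gives $\int c\,\d p'=\infty$.
\end{proof}

We want to realize $c$, up to constants, as $-\phi'(\d p/\d q)$ for a probability measure $q$ of finite divergence. This leads to the following condition, which is modeled on the $\Delta_2$ and $\nabla_2$ conditions for Orlicz spaces, cf.\ \citet{raoren}.

\begin{definition}\label{def:pole}
A generator $\phi$ has a \emph{regular pole} if $\phi'(\infty)<\infty$ and
\begin{equation}\label{eq:pole}
0<\liminf_{s\downarrow0}\frac{-s\phi'(s)}{1+|\phi(s)|}\leq\limsup_{s\downarrow0}\frac{-s\phi'(s)}{1+|\phi(s)|}<\infty.
\end{equation}
\end{definition}

The first inequality forces $\phi(s)\to\infty$ as $s\downarrow0$. It follows that the condition is unaffected by adding a multiple of $s-1$. It holds for Neyman's generator $1/s-1$. Whenever $\phi$ is normalized by $\phi'(\infty)=0$, we write
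\[
\psi:=-\phi'\qquad\text{and}\qquad G:=1+|\phi|.
\]
Then $\psi$ is non-negative and non-increasing, and $G=1+\phi$ is non-increasing on $(0,1]$.

\begin{lemma}\label{lem:growth}
For a generator with $\phi'(\infty)=0$, the following statements are equivalent.
\begin{enumerate}
\item $\phi$ has a regular pole.
\item For every $\theta\in(0,1)$, there is $K>0$ with $G(\theta s)\leq Ks\psi(s)$ for all small $s>0$.
\item The assertion in (ii) holds for some $\theta\in(0,1)$.
\end{enumerate}
In this case, $\psi(s)\to\infty$ as $s\downarrow0$, and there is $L>0$ with $\psi(s/2)\leq L\psi(s)$ for all small $s>0$.
\end{lemma}

\begin{proof}
(i)$\,\Rightarrow\,$(ii): There are $b,B>0$ with $bG(s)\leq s\psi(s)\leq BG(s)$ for small $s$. Integrating $-(\log G)'(s)\leq B/s$ gives
\[
G(\theta s)\leq\theta^{-B}G(s)\leq\theta^{-B}b^{-1}s\psi(s).
\]
Moreover, $\psi(s)\geq b/s$, and $\psi(s/2)\leq2BG(s/2)/s\leq2^{B+1}Bb^{-1}\psi(s)$ for small $s$. This proves the last assertion.

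The implication (ii)$\,\Rightarrow\,$(iii) is trivial.

(iii)$\,\Rightarrow\,$(i): The lower bound in \eqref{eq:pole} follows from $G(s)\leq G(\theta s)$. Let $\sigma:=\sqrt\theta$. By convexity, $(1-\sigma)s\psi(s)\leq\phi(\sigma s)-\phi(s)\leq G(\sigma s)$ for $s\leq1$. Using this at $s$ and at $s/\sigma$, we obtain, for small $s$,
\[
(1-\sigma)s\psi(s)\leq G\Big(\theta\,\frac s\sigma\Big)\leq K\,\frac s\sigma\,\psi\Big(\frac s\sigma\Big)\leq\frac{K}{1-\sigma}\,G(s).
\]
This is the upper bound in \eqref{eq:pole}.
\end{proof}

The next lemma constructs the reference measure. The monotone convergence step at the end of its proof is that of \citet[Lemma~2.4]{bns}.

\begin{lemma}\label{lem:reference}
Let $\phi$ have a regular pole, $p\in\cP$, $\eps>0$, and $c\colon\Omega\to[0,\infty]$ be $p$-integrable. Then there is $q\in\cP$ with $q\approx p$ and $\Div{\phi}{p}{q}<\eps$ such that
\begin{enumerate}
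\item $\Div{\phi}{p_t}{q}<\infty$ for all $p'\in\cP$ and $t\in[0,1)$,
\item $\Div{\phi}{\cdot}{q}$ has a cusp at $p$ on $\{p'\in\cP_p\mid\int c\,\d p'=\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\phi'(\infty)=0$. By Lemma~\ref{lem:growth}, there are $K,L>0$ such that $G(s)\leq Ks\psi(s)$ and $\psi(s/2)\leq L\psi(s)$ for all $s\leq2^{-N}$, provided $N$ is large. Let
\[
E:=\{\psi(2^{-N})<c<\infty\}.
\]
On $E$, define $f:=2^{-k}$, where $k>N$ is the unique integer with $\psi(2^{-k+1})<c\leq\psi(2^{-k})$. Then
\begin{equation}\label{eq:f}
c\leq\psi(f)\leq Lc\qquad\text{and}\qquad\frac1f\leq\frac{G(f)}f\leq KLc\qquad\text{on }E.
\end{equation}
As $N\to\infty$, both $p(E)$ and $\int_Ec\,\d p$ tend to $0$. For large $N$, we can therefore extend $f$ by a constant $\kappa>0$ on $\Omega\setminus E$ so that $\int f^{-1}\,\d p=1$, and $\kappa\to1$ as $N\to\infty$. The probability measure $q:=f^{-1}p$ is equivalent to $p$, with $\d p/\d q=f$. By \eqref{eq:f},
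\[
\Div{\phi}{p}{q}=\int\frac{\phi(f)}f\,\d p\leq\frac{|\phi(\kappa)|}{\kappa}+KL\int_Ec\,\d p.
\]
We fix $N$ so large that the right-hand side is smaller than $\eps$.

(i): Since $\phi$ is non-increasing and $\phi'(\infty)=0$,
\[
\Div{\phi}{p_t}{q}\leq\int\frac{G((1-t)f)}{f}\,\d p.
\]
By Lemma~\ref{lem:growth}(ii) and \eqref{eq:f}, the integrand is at most a constant multiple of $c$ where $f$ is below a suitable threshold. Above this threshold, $f$ takes only finitely many values. Hence the integral is finite.

(ii): Let $p'=gp$ with $\int c\,\d p'=\infty$. For $t\in(0,\frac12]$,
\[
\frac{\Div{\phi}{p_t}{q}-\Div{\phi}{p}{q}}t=\int\gamma_t\,\d p,\qquad\gamma_t:=\frac{\phi\big(f+tf(g-1)\big)-\phi(f)}{tf}.
\]
By (i), $\gamma_{1/2}\in L^1(p)$. By convexity, $\gamma_t$ decreases as $t\downarrow0$, and its limit on $\{g\geq1\}$ is $-\psi(f)(g-1)$. Monotone convergence gives
\begin{equation}\label{eq:slope}
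\lim_{t\downarrow0}\int\gamma_t\,\d p\leq\int|\gamma_{1/2}|\,\d p-\int\psi(f)(g-1)^+\,\d p.
\end{equation}
Since $p'\ll p$, we have $p'(\{c=\infty\})=0$, so that $\int_Ec\,\d p'=\infty$. By \eqref{eq:f}, the last integral in \eqref{eq:slope} is at least $\int_Ec\,\d p'-\int_Ec\,\d p=\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a generator with a regular pole. For $p\in\cM$, the following statements are equivalent.
\begin{enumerate}
\item $p$ is an extreme point of $\cM$.
\item For every tame $\cC\subseteq\cM$, there is a measurable $c\colon\Omega\to[0,\infty]$ satisfying \eqref{eq:cost}.
\item For every tame $\cC\subseteq\cM$, there is $q\in\cP$ with $q\approx p$ such that $\Div{\phi}{\cdot}{q}$ has a cusp at $p$ on $\cC\cap\cP_p$.
\item For every tame $\cC\subseteq\cM$, there is $q\in\cP$ with $q\approx p$ such that, for every $\mu\in\cP$ with $p\ll\mu$, the functional
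\begin{equation}\label{eq:sum}
\Div{\phi}{\cdot}{q}+\Hel{\cdot}{\mu}
\end{equation}
has a cusp at $p$ on $\cC\cap\cP_\mu$.
\end{enumerate}
The equivalence remains true if ``has a cusp'' is replaced by ``peaks''. If $\cM$ is tame, it remains true if only $\cC=\cM$ is considered. In (iii) and (iv), $q$ can be chosen with $\Div{\phi}{p}{q}$ arbitrarily small.
\end{theorem}

\begin{proof}
(i)$\,\Rightarrow\,$(ii) is Proposition~\ref{prop:cost}.

(ii)$\,\Rightarrow\,$(iii) and (iv): Fix $\cC$ and $c$, and take $q$ from Lemma~\ref{lem:reference}. Part (ii) of that lemma gives (iii). Now let $p\ll\mu$ and $p'\in(\cC\cap\cP_\mu)\setminus\{p\}$. Both terms of \eqref{eq:sum} are finite at $p$ and at $p_{1/2}$. By convexity, their difference quotients are bounded above for $t\leq\frac12$, so it suffices that one of them tends to $-\infty$. If $p'\ll p$, the first one does. Otherwise, with $u:=\d p/\d\mu$ and $v:=\d p'/\d\mu$, the number $\beta:=\int_{\{u=0\}}\sqrt v\,\d\mu$ is positive, and
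\[
\Hel{p_t}{\mu}-\Hel{p}{\mu}\leq\big(1-\sqrt{1-t}\big)\int\sqrt u\,\d\mu-\beta\sqrt t\leq t-\beta\sqrt t.
\]
Hence the second one does.

(iii) or (iv)$\,\Rightarrow\,$(i): Suppose that $p=\frac12(p^++p^-)$ with $p^\pm\in\cM\setminus\{p\}$. Then $p^\pm\ll p$. Let $\cC$ be the segment from $p^-$ to $p^+$, or let $\cC=\cM$ if $\cM$ is tame. Every convex $J$ satisfies
\[
J(p)\leq\tfrac12J\big((1-t)p+tp^+\big)+\tfrac12J\big((1-t)p+tp^-\big),\qquad t\in[0,1],
\]
and therefore does not peak at $p$ on $\cC\cap\cP_p$. This contradicts (iii), and also (iv) with $\mu=p$, even with ``peaks'' in place of ``has a cusp''.
\end{proof}

\begin{remark}
If $\cC$ is dominated, as every closed separable set is, then $\mu$ can be chosen with $\cC\subseteq\cP_\mu$. In this case, \eqref{eq:sum} has a cusp at $p$ on all of $\cC$. The Hellinger term acts on the directions $p'\not\ll p$ by the mechanism of \citet[Theorem~2.5]{bns}. The new term $\Div{\phi}{\cdot}{q}$ acts on the directions $p'\ll p$, which account for the difference between extremality and minimality under absolute continuity.
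\end{remark}

We turn to the sharpness of Theorem~\ref{thm:main}. Most of our counterexamples rest on the next lemma, which adapts the familiar planar picture of an extreme point that is not exposed. We use the convention $a/0:=\infty$ for $a>0$.

\begin{lemma}\label{lem:obstruction}
Let $\Omega$ be countable, and let $J=\sum_{i=1}^k\Div{\phi_i}{\cdot}{q_i}$ be finite at $p\in\cM$, where the $\phi_i$ are generators and $q_i\in\cP$. For $p(\omega)>0$, put
\[
w(\omega):=-\sum_{i=1}^k\phi_i'\Big(\frac{p(\omega)}{q_i(\omega)}\Big).
\]
Let $h_1,h_2\in L^1(p)$ be linearly independent, with $\int h_j\,\d p=0$ and $(1+h_j)p\in H$ for $j=1,2$. Suppose that $h_1$ and each of the functions $h_2-Nh_1$, $N\geq0$, is bounded below. If $(wh_1)^+$ and $(wh_2)^+$ are $p$-integrable, then $J$ does not peak at $p$ on $\cM\cap\cP_p$.
\end{lemma}

\begin{proof}
The function $w$ is real-valued because $J(p)<\infty$. Suppose that $J$ peaks, and let $h$ be $h_1$ or $h_2-Nh_1$. For small $t>0$, the measure $r:=(1+th)p$ belongs to $\cM\setminus\{p\}$ and satisfies $J(r)<J(p)$. Both $J(r)$ and $J(p)$ are absolutely convergent sums over $\omega\in\Omega$. Let $\Delta(\omega)$ be the difference of their terms at $\omega$. It vanishes if $p(\omega)=0$, and otherwise convexity gives
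\[
\Delta(\omega)\geq-t\,w(\omega)h(\omega)p(\omega).
\]
Since $\sum_\omega|\Delta(\omega)|<\infty$ and $\sum_\omega\Delta(\omega)<0$, it follows that $(wh)^-\in L^1(p)$ and $\int wh\,\d p>0$. Consequently, $wh_1$ and $wh_2$ are integrable, and
\[
\int wh_2\,\d p>N\int wh_1\,\d p>0\quad\text{for all }N\in\N,
\]
which is impossible.
\end{proof}

The class of generators in Theorem~\ref{thm:main} cannot be enlarged, even if the infinite slope is given up.

\begin{theorem}\label{thm:class}
For a generator $\phi$, the following statements are equivalent.
\begin{enumerate}
\item $\phi$ has a regular pole.
\item For every measurable space, every tame $\cM$, and every extreme point $p$ of $\cM$, there is $q\in\cP$ such that $\Div{\phi}{\cdot}{q}$ has a cusp at $p$ on $\cM\cap\cP_p$.
\item For every countable $\Omega$, every closed $\cM$, and every extreme point $p$ of $\cM$ with full support, there is $q\in\cP$ such that $\Div{\phi}{\cdot}{q}$ peaks at $p$ on $\cM$.
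\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\,\Rightarrow\,$(ii) follows from Theorem~\ref{thm:main}, and (ii)$\,\Rightarrow\,$(iii) is clear. We assume that $\phi$ does not have a regular pole and disprove (iii).

\smallskip\noindent\emph{Case 1: $\phi'(\infty)=\infty$.}
Normalize $\phi\geq0$. Let $\Omega:=\{o\}\cup\N^2$, $p(o):=\frac12$, and $p(k,j):=\frac32\,2^{-k}4^{-j}$. Let $r_k$ be the probability measure on $B_k:=\{k\}\times\N$ with $r_k(k,j)=2^{-j}$, and put
\[
H:=\Big\{p+\sum_{k\geq1}x_k(r_k-\delta_o)\,\Big|\,x\in\ell^1\Big\}.
\]
This set is closed, since the sum has norm at least $\|x\|_1$. Each $r_k$ has an unbounded density with respect to $p$, so $p$ is extreme by Proposition~\ref{prop:bounded}.

Let $\Div{\phi}{p}{q}<\infty$. Then $q$ has full support, and $q(B_k)\to0$. Since $\phi(s)/s\to\infty$, there are $k_1<k_2<\cdots$ such that $\phi(s)\geq2^ns$ whenever $s\geq4^{-n}/q(B_{k_n})$. Consider
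\[
p':=p+\sum_{n\geq1}2^{-n-1}(r_{k_n}-\delta_o)\in\cM
\]
and $t\in(0,1]$. For large $n$, we have $p_t(B_{k_n})\geq t2^{-n-1}\geq4^{-n}$. By Jensen's inequality, $B_{k_n}$ then contributes at least
\[
q(B_{k_n})\,\phi\Big(\frac{p_t(B_{k_n})}{q(B_{k_n})}\Big)\geq2^np_t(B_{k_n})\geq\frac t2
\]
to $\Div{\phi}{p_t}{q}$. Hence $\Div{\phi}{p_t}{q}=\infty$ for all $t>0$, and the divergence does not peak at $p$.

\smallskip\noindent\emph{Case 2: $\phi'(\infty)<\infty$.}
Normalize $\phi'(\infty)=0$, and let $\theta_n:=n/(n+1)$. Since statement (iii) of Lemma~\ref{lem:growth} fails, there are $s_n\in(0,4^{-n}]$ with $G(\theta_ns_n)\geq2^ns_n\psi(s_n)$. On $\Omega:=\Z$, define
\[
p(n):=\frac{s_n}{G(\theta_ns_n)}\leq4^{-n},\qquad p(-n):=4^{-n}\qquad\text{for }n\geq1,
\]
and give the remaining mass, which is at least $\frac13$, to $0$. Note that $p(n)\psi(s_n)\leq2^{-n}$. For $n\geq1$, set
\[
(h_1,h_2,h_3)(n):=(n,n^2,-1),\qquad(h_1,h_2,h_3)(-n):=(0,0,n),
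\]
and choose the values at $0$ so that $\int h_j\,\d p=0$ for $j=1,2,3$. Let $H$ consist of the measures $(1+h)p$ with $h$ in the span of $h_1,h_2,h_3$. Then $\cM$ is closed. The span contains no nonzero bounded function, so $p$ is extreme.

Suppose that $\Div{\phi}{\cdot}{q}$ peaks at $p$ on $\cM$, and write $f_n:=p(n)/q(n)$. As $h_3$ is bounded below, there is $\theta\in(0,1)$ such that $(1+(1-\theta)h_3)p$ belongs to $\cM$ and has finite divergence. Therefore,
\[
\sum_{n\geq1,\;q(n)>0}q(n)\,G(\theta f_n)<\infty.
\]
If $\theta_n\geq\theta$ and $f_n\leq s_n$, the $n$-th term satisfies
\[
q(n)G(\theta f_n)=\frac{p(n)G(\theta f_n)}{f_n}\geq\frac{p(n)G(\theta_ns_n)}{s_n}=1.
\]
Hence $f_n>s_n$ for all large $n$. For these $n$, the function $w$ of Lemma~\ref{lem:obstruction} satisfies $0\leq w(n)p(n)\leq\psi(s_n)p(n)\leq2^{-n}$. Thus $wh_1$ and $wh_2$ are $p$-integrable, and Lemma~\ref{lem:obstruction} gives a contradiction.
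\end{proof}

Theorem~\ref{thm:class} concerns a generator that is fixed before $\cM$ and $p$ are known. The following theorem shows that, even with generators adapted to $\cM$ and $p$, one needs a pole, a second term in \eqref{eq:sum}, and the restriction to segments.

\begin{theorem}\label{thm:two}
There are a countable space $\Omega$, a compact set $\cM$ defined by integral constraints, and an extreme point $p$ of $\cM$ with the following properties, where all generators and all reference measures in $\cP$ are allowed.
\begin{enumerate}
\item No finite sum of divergences with real-valued generators peaks at $p$ on $\cM\cap\cP_p$.
\item No single divergence peaks at $p$ on $\cM$.
\item No finite sum of divergences that is finite at $p$ has a strict local maximum on $\cM$ at $p$ with respect to total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.}
Let $m_n:=2^{3^n}$, $a_0:=1$, and $a_n:=2^nm_1\cdots m_n$. Since $m_1\cdots m_n\leq m_n^{3/2}$,
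\begin{equation}\label{eq:summable}
\sum_{n\geq1}\frac{na_n}{m_n^2}<\infty.
\end{equation}
Let $T$ be the rooted tree in which each vertex of level $n-1$ has $m_n$ children. The root has level $0$, and $|v|$ denotes the level of $v$. For a function $g$ on $T$, let $Ag(v)$ be the average of $g$ over the children of $v$. Put $\Omega:=T\cup\{o,*\}$. Choose for $p(v)$, $v\in T$, pairwise distinct powers of $\frac12$ that are so small that
\begin{equation}\label{eq:small}
\sum_{v\in T}(|v|+1)\,a_{|v|}\,p(v)\leq\tfrac12.
\end{equation}
Set $p(*):=0$ and $p(o):=1-p(T)\geq\frac12$. Let $H$ be the set of finite signed measures $r$ for which $g:=r/p$ satisfies
\begin{equation}\label{eq:tree}
(A-2)^2g=1-r(*)\quad\text{on }T.
\end{equation}
These are integral constraints with finitely supported functions. Hence $\cM$ is closed, and it contains $p$ and $\delta_*$. Since $A$ has norm $1$ on $\ell^\infty(T)$, the operator $A-2$ is injective there. By Proposition~\ref{prop:bounded}, $p$ is extreme.

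For $r\in\cM$, the average $y_n$ of $g$ over level $n$ satisfies $y_{n+2}-4y_{n+1}+4y_n=1-r(*)$, and $y_0,y_1$ are bounded uniformly in $r$. Thus $y_n\leq C(n+1)2^n$ with a constant $C$ independent of $r$. As $g\geq0$, this gives $g(v)\leq C(|v|+1)a_{|v|}$. By \eqref{eq:small}, all elements of $\cM$ lie below one finite measure on the countable set $\Omega$, so $\cM$ is compact.

For an infinite branch $(\xi_n)_{n\geq0}$ starting at the root, define
\[
h_1(\xi_n):=a_n\qquad\text{and}\qquad h_2(\xi_n):=na_n.
\]
Let both functions vanish on the rest of $T\cup\{*\}$, and choose their values at $o$ so that their $p$-integrals vanish. Then $(A-2)h_1=0$ and $(A-2)h_2=2h_1$ on $T$. Hence $(1+h_j)p\in H$. Moreover, $h_1$ and each $h_2-Nh_1$ is bounded below.

\smallskip\noindent\emph{Step 2: Let $J=\sum_{i=1}^k\Div{\phi_i}{\cdot}{q_i}$ be finite at $p$. If, for each $i$, either $\phi_i(0+)<\infty$ or $q_i$ has finite support, then $J$ does not peak at $p$ on $\cM\cap\cP_p$.}

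Normalize $\phi_i'(1)=0$, and let $\Psi$ be the sum of the functions $(-\phi_i')^+$ over those $i$ with $\phi_i(0+)<\infty$. Then $\Psi$ is non-increasing and $I:=\int_0^\infty\Psi(s)\,\d s<\infty$. With $\bar q:=\sum_iq_i$, the function $w$ of Lemma~\ref{lem:obstruction} satisfies
\[
w(v)\leq\Psi\big(p(v)/\bar q(v)\big)\quad\text{for all but finitely many }v\in T.
\]
Consider a vertex with $m$ children. The set $S$ of its children $v$ with $\bar q(v)\leq2k/m$ has at least $m/2$ elements. For $v\in S$, we have $x_v:=mp(v)/(2k)\leq p(v)/\bar q(v)$. The intervals $(x_v/2,x_v]$ are pairwise disjoint by the choice of $p$. Hence $\sum_{v\in S}x_v\Psi(x_v)\leq2I$, that is,
\[
\sum_{v\in S}p(v)\Psi(x_v)\leq\frac{4kI}m.
\]
Some $v\in S$ therefore satisfies $p(v)\Psi(p(v)/\bar q(v))\leq8kI/m^2$. Choosing such a child at each level, we obtain a branch with $w^+(\xi_n)p(\xi_n)\leq8kI/m_n^2$ for all large $n$. By \eqref{eq:summable}, $(wh_1)^+$ and $(wh_2)^+$ are $p$-integrable, and Lemma~\ref{lem:obstruction} applies.

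\smallskip\noindent\emph{Step 3: Conclusion.}
Statement (i) is a special case of Step 2.

For (ii), let $\Div{\phi}{p}{q}<\infty$. If $q(*)>0$, then $\phi(0)<\infty$, and (i) applies. If $q(*)=0$, take $p':=\delta_*$. In the case $\phi'(\infty)=\infty$, we have $\Div{\phi}{p_t}{q}=\infty$ for $t>0$. Otherwise, normalize $\phi'(\infty)=0$. With $f:=\d p^a/\d q$, monotonicity of $\phi$ gives
\[
\Div{\phi}{p_t}{q}=\int\phi((1-t)f)\,\d q\geq\Div{\phi}{p}{q}.
\]
In both cases, the divergence does not peak.

For (iii), suppose that such a sum $J$ has a strict local maximum at $p$. Then it peaks at $p$. By Step 2, there is $i$ such that $\phi_i(0)=\infty$ and $q_i$ charges vertices $v$ of arbitrarily large level $n$. Take a branch through such a vertex, and let
\[
h:=\frac{h_2-(n+1)h_1}{a_n}.
\]
Then $h(v)=-1$. Also $h\geq-1$ on $T$, because $(n+1-j)a_j\leq(n+1-j)2^{j-n}a_n\leq a_n$ for $j\leq n$. By \eqref{eq:small},
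\[
|h(o)|\,p(o)\leq\int_T|h|\,\d p\leq\frac{n+1}{2a_n}\leq\frac12,
\]
so that $h(o)\geq-1$. Thus $r:=(1+h)p$ belongs to $\cM$, and $\|r-p\|\leq(n+1)/a_n$, which tends to $0$. But $r(v)=0<q_i(v)$ implies $J(r)=\infty$, a contradiction.
\end{proof}

\section{Examples and applications}\label{sec:applications}

We first apply the results to the power divergences and to sets defined by integral constraints, and then discuss the assumptions of Theorem~\ref{thm:main}.

\subsection{Power divergences}

The $\alpha$-divergence has the generator $(s^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha\notin\{0,1\}$, the generator $-\log s$ for $\alpha=0$, and the generator $s\log s$ for $\alpha=1$. The ratio in \eqref{eq:pole} tends to $|\alpha|$ if $\alpha<0$, and to $0$ if $\alpha\geq0$. By Theorem~\ref{thm:class}, the $\alpha$-divergences for which Theorem~\ref{thm:main} holds are exactly those with $\alpha<0$. The reverse Kullback--Leibler divergence, $\alpha=0$, fails although its generator is infinite at $0$.

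\begin{example}
Let $\cM$ consist of the measures on $[0,1]$ with Lebesgue densities $1+\tau(2x-1)$, $\tau\in[-1,1]$, and let $p$ have density $2x$. This is the extreme point at which \citet[Example~2.8]{bns} find a finite slope. Take $\phi(s)=1/s-1$, and let $q$ have density $\frac54x^{1/4}$. Then $f:=\d p/\d q=\frac85x^{3/4}$, and $\psi(f)=f^{-2}$ is a multiple of $x^{-3/2}$. This function is $p$-integrable, so $\Div{\phi}{p_t}{q}<\infty$ for $t<1$. Every $p'\in\cM\setminus\{p\}$ has a Lebesgue density that is bounded away from $0$ near $x=0$. Hence the last integral in \eqref{eq:slope} is infinite, and $\Div{\phi}{\cdot}{q}$ has a cusp at $p$ on $\cM$.
\end{example}

For $\alpha\in(0,1]$, which covers the squared Hellinger distance (up to a factor) and the Kullback--Leibler divergence, extremality can be read off from the derivatives of all orders. Here, no assumption on $H$ is needed, and the choice of the reference measure is immaterial. We call a function on $[0,1]$ \emph{analytic at $0$} if it agrees with a convergent power series on some interval $[0,\delta)$. Expansions of divergences under bounded density ratios are studied by \citet{nh}, and an example of a non-analytic Kullback--Leibler divergence along mixtures is recalled in \citet[Appendix~A]{ns}.

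\begin{theorem}\label{thm:analytic}
Let $\alpha\in(0,1]$, and let $\phi$ be a generator with $\phi''(s)=s^{\alpha-2}$ for $s>0$. For $p\in\cM$, the following statements are equivalent.
\begin{enumerate}
\item $p$ is an extreme point of $\cM$.
\item For every $p'\in\cM\setminus\{p\}$ and every $q\in\cP$ with $p,p'\ll q$, $\Div{\phi}{p}{q}<\infty$, and $\Div{\phi}{p'}{q}<\infty$, the function $F(t):=\Div{\phi}{p_t}{q}$ is not analytic at $0$.
\item For every $p'\in\cM\setminus\{p\}$, the function $F$ is not analytic at $0$ for some such $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $q=\frac12(p+p')$ always has the required properties. By Proposition~\ref{prop:bounded}, it thus suffices to show, for fixed $p'$ and $q$, that $F$ is analytic at $0$ if and only if $p'\leq Np$ for some $N$.

Let $f:=\d p/\d q$, $g:=\d p'/\d q$, $\eta:=g-f$, and $f_t:=f+t\eta$. All integrals below are taken over $\{f+g>0\}$, since the complement contributes a constant to $F$. Suppose that $t\in[0,1)$ and $|\eta|\leq Mf_t$ $q$-a.s.\ for some $M>0$. This holds for every $t\in(0,1)$, and it holds for $t=0$ if $p'\leq Np$. For $|\tau|<1/M$ with $t+\tau\in[0,1]$, Taylor's formula gives
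\[
\phi(f_{t+\tau})=\phi(f_t)+\tau\phi'(f_t)\eta+\sum_{n\geq2}(-1)^nb_n\,\eta^nf_t^{\alpha-n}\,\tau^n,
\]
where
\[
b_n:=\frac1{n!}\prod_{j=2}^{n-1}(j-\alpha)\in\Big[\frac1{n(n-1)},\frac1n\Big].
\]
Since $\int f_t^\alpha\,\d q\leq1$, the series can be integrated term by term. The linear term is then integrable too, because $F$ is finite. Hence $F$ is analytic at $t$, which proves one implication. Moreover,
\begin{equation}\label{eq:coefficients}
\frac{F^{(n)}(t)}{n!}=b_n\int\eta^nf_t^{\alpha-n}\,\d q\quad\text{for }t\in(0,1)\text{ and even }n\geq2.
\end{equation}

Conversely, let $F$ be analytic at $0$. Then there are $C,R>0$ with $|F^{(n)}(0+)|/n!\leq CR^n$ for all $n$. Fatou's lemma, applied to \eqref{eq:coefficients} as $t\downarrow0$, yields
\[
\int\eta^nf^{\alpha-n}\,\d q\leq Cn^2R^n\quad\text{for even }n\geq2,
\]
where the integrand is infinite on $\{f=0<g\}$. This set is therefore $q$-null. Taking $n$-th roots and letting $n\to\infty$, we find $|\eta|\leq Rf$ $q$-a.s. Thus $p'\leq(1+R)p$.
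\end{proof}

\subsection{Integral constraints and couplings}

On a Polish space, every set defined by integral constraints is tame, and the function $c$ in Theorem~\ref{thm:main} can be chosen lower semicontinuous.

\begin{corollary}\label{cor:lsc}
Let $\Omega$ be a Polish space with its Borel $\sigma$-algebra, and let $\cM$ be defined by integral constraints. For $p\in\cM$, the following statements are equivalent.
\begin{enumerate}
\item $p$ is an extreme point of $\cM$.
\item There is a lower semicontinuous $c\colon\Omega\to[0,\infty]$ such that $p$ is the only $r\in\cM$ with $\int c\,\d r<\infty$.
\item There is a lower semicontinuous $c\colon\Omega\to[0,\infty]$ with $\int c\,\d p<\infty$ such that $p$ is the unique minimizer of $r\mapsto\int c\,\d r$ on $\cM$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)$\,\Rightarrow\,$(ii): Let $c_0$ satisfy \eqref{eq:cost} for $\cC=\cM$. By outer regularity, there are open sets $U_k\supseteq\{c_0>k\}$ with $p(U_k)\leq p(\{c_0>k\})+2^{-k}$. The function $c:=1+\sum_{k\geq1}\one_{U_k}$ is lower semicontinuous, $c\geq c_0$, and $\int c\,\d p\leq2+\int c_0\,\d p$.

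The implication (ii)$\,\Rightarrow\,$(iii) is trivial. If (iii) holds and $p=\frac12(p^++p^-)$ with $p^\pm\in\cM$, then both $p^+$ and $p^-$ are minimizers, so they equal $p$. This gives (i).
\end{proof}

Marginal constraints are integral constraints for indicator functions. Hence the extreme couplings of finitely many probability measures on Polish spaces are exactly the unique solutions of Kantorovich problems with finite value and a lower semicontinuous cost in $[0,\infty]$. Sufficient conditions on the cost for uniqueness are given, e.g., by \citet{akm} and \citet{mr}. Corollary~\ref{cor:lsc} goes in the opposite direction and shows that every extreme coupling arises in this way. We are not aware of an earlier statement of this fact.

\begin{remark}
Bounded costs do not suffice. For two marginals on Polish spaces and a bounded Borel cost, a coupling is optimal if and only if it is concentrated on a cyclically monotone Borel set for that cost, see \citet[Theorem~1]{bgms}. Every coupling dominated by an optimal one is therefore optimal. Thus the extreme doubly stochastic measure of \citet{losert}, which dominates a different doubly stochastic measure, is not the unique optimizer for any bounded Borel cost.
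\end{remark}

\subsection{The role of the assumptions}

In this subsection, $\phi$ is any generator with a regular pole, normalized by $\phi'(\infty)=0$. The first example shows that the measure $q$ in Theorem~\ref{thm:main}(iii) cannot be required to belong to $\cM$, even if $\cM$ is two-dimensional.

\begin{example}\label{ex:outside}
Let $\Omega=\N$, $p(n)=2^{-n}$, $h_1(n)=n-2$, and $h_2(n)=n^2-6$. Let $H$ consist of the measures $(1+h)p$ with $h$ in the span of $h_1$ and $h_2$. By Proposition~\ref{prop:bounded}, $p$ is extreme. For $q\in\cM$, the ratio $q(n)/p(n)$ grows at most quadratically. The bound $\psi(s/2)\leq L\psi(s)$ from Lemma~\ref{lem:growth} then shows that $w(n)=\psi(p(n)/q(n))$ grows at most polynomially. By Lemma~\ref{lem:obstruction}, $\Div{\phi}{\cdot}{q}$ does not peak at $p$ on $\cM$.
\end{example}

The last two examples show that neither closedness nor separability can be omitted from Definition~\ref{def:tame}(a).

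\begin{example}
Let $\Omega$ be the set of finite sequences of positive integers, and let $p\in\cP$ have full support and satisfy $\sum_v|v|^2p(v)<\infty$, where $|v|$ is the length of $v$. For $\xi\in\N^\N$ and $j=1,2$, let $h_j^\xi$ take the value $n^j$ at $(\xi_1,\ldots,\xi_n)$ for $n\geq1$ and vanish at all other nonempty sequences. Choose its value at the empty sequence so that its $p$-integral is $0$. Let $H$ consist of the measures $(1+h)p$ with $h$ in the linear span of all $h^\xi_j$. Then $\cM$ is separable. Two distinct branches share only finitely many vertices, so the span contains no nonzero bounded function, and $p$ is extreme.

Let $\Div{\phi}{p}{q}<\infty$, $f:=p/q$, and $w:=\psi(f)$. By \eqref{eq:pole}, $w(v)p(v)$ is at most a constant multiple of $G(f(v))q(v)$ where $f(v)$ is small, and $w$ is bounded elsewhere. Hence $w\in L^1(p)$. Since each sequence has infinitely many one-step extensions, we can choose $\xi$ inductively so that $wp\leq2^{-n}$ at $(\xi_1,\ldots,\xi_n)$ for all $n\geq1$. By Lemma~\ref{lem:obstruction}, $\Div{\phi}{\cdot}{q}$ does not peak at $p$ on $\cM$.
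\end{example}

\begin{example}
Let $\Omega=\N^I$ with $I$ uncountable, endowed with the product $\sigma$-algebra. Let $p$ be the product measure under which each coordinate $X_i$ equals $n$ with probability $2^{-n}$. Let $V$ be the closed span of the functions $X_i-2$ in $L^1(p)$, and let $H:=\{(1+h)p\mid h\in V\}$. Then $\cM$ is closed. The conditional expectation of $h\in V$ given finitely many coordinates is an affine function of them with mean zero. If $h$ is bounded, all these conditional expectations vanish, so $h=0$. Hence $p$ is extreme.

If $\Div{\phi}{p}{q}<\infty$, then $q\ll p$ because $\phi(0)=\infty$. The density $\d q/\d p$ depends on only countably many coordinates. Let $X_i$ be a different coordinate, and put $p':=\frac12X_i\,p\in\cM$. Under $q$, the variable $X_i$ has mean $2$ and is independent of $f:=(\d q/\d p)^{-1}$. By Jensen's inequality,
\[
\Div{\phi}{p_t}{q}=\int\phi\Big(f\cdot\Big(1-t+\frac{tX_i}2\Big)\Big)\,\d q\geq\int\phi(f)\,\d q=\Div{\phi}{p}{q}.
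\]
Thus no reference measure makes $\Div{\phi}{\cdot}{q}$ peak at $p$ on $\cM$.
\end{example}

\end{document}
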